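\documentclass[10pt]{article}

\usepackage[a4paper,left=3cm,right=3cm,top=2cm,bottom=4cm]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand\dt{\,\mathrm{d}t}
\newcommand\dx{\,\mathrm{d}x}
\newcommand\dtau{\,\mathrm{d}\tau}
\newcommand\dal{\,\mathrm{d}\alpha}

\numberwithin{equation}{section}

\title{A sharp threshold for the choice of viscosity in an evolution equation with non-smooth dissipation}
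\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a scalar evolution equation with dry friction, a possibly non-convex energy $\int\frac12|\nabla z|^2+W(z)\dx$ with bounded $W''$, and the viscous term $-\sigma\Delta\dot z+\nu\dot z$. We determine when the vanishing viscosity limit can depend on the ratio $\nu/\sigma$. The threshold is $\sup W''$. All viscosities at or above the threshold lead to one and the same limit. This holds for stable initial states and arbitrary loads in $H^1(0,T;L^2(\Omega))$, up to countably many exceptional constant shifts of the load. A ratio below the threshold is not equivalent to any other ratio, provided that $W'$ has a strict local extremum. More precisely, on every domain containing a sufficiently large ball there are an initial state and an $L^\infty$-open set of loads for which the two solutions stay a fixed distance apart. We apply both results to an optimal control problem with a random offset in the load.
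\end{abstract}

{\small
\noindent{\bf Keywords: } rate-independent system, non-convex energy, vanishing viscosity, Kelvin--Voigt viscosity, comparison principle, optimal control.
\\

\noindent{\bf AMS subject classification: } 35B25, 35B51, 35K70, 49J40, 49J20.
}

\section{Introduction}

This work is concerned with the following evolution problem. Given a bounded Lipschitz domain $\Omega\subset\R^d$, $d\in\N$, and the time interval $I:=(0,T)$, consider the dissipation and the energy
\begin{equation}
\mathcal D(v):=\int_\Omega |v|+\frac\sigma2|\nabla v|^2+\frac\nu2v^2\dx,
\qquad
\mathcal E(z,g):=\int_\Omega\frac12|\nabla z|^2+W(z)-gz\dx
\end{equation}
on $H^1_0(\Omega)$. The balance of forces reads
\begin{equation}\label{eq:state}
0\in\partial|\dot z|+B\dot z-\Delta z+W'(z)-g,\qquad z(0)=z_0,\qquad B:=-\sigma\Delta+\nu .
\end{equation}
Here $z$ is the state, $g$ is the load or control, and $\sigma,\nu\ge0$ are small. The optimal control of \eqref{eq:state} with $W=0$ and the Kelvin--Voigt viscosity $B=-\sigma\Delta$ was studied by Geiger and Wachsmuth \cite{GW}. In \cite{SWW} the same viscosity serves to regularize the rate-independent problem $B=0$, again with $W=0$.

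Many of the applications behind these papers, such as damage and phase changes, have non-convex energies \cite{MR}. Then the rate-independent inclusion does not determine the evolution, since the state has to jump, and one defines the evolution as a limit of viscous solutions. This requires a choice of $B$. The Kelvin--Voigt viscosity is convenient in optimal control, because it turns \eqref{eq:state} into an ordinary differential equation in $H^1_0(\Omega)$. In the analysis of vanishing viscosity limits, the usual choice is the local viscosity $B=\nu$. We ask whether the choice is still visible in the limit.

The answer is governed by the ratio $\nu/\sigma\in[0,\infty]$ and the number
\[
\kappa:=\sup_{r\in\R}W''(r).
\]
We assume that $W''$ is bounded, that $W$ decreases at most linearly at infinity, and that the initial state is stable.
\begin{itemize}
\item All viscosities with $\nu/\sigma\ge\kappa$ give the same limit for the load $g+\alpha$, except for countably many constants $\alpha$, see Theorem \ref{thm:indep}. No monotonicity of the load is needed, and neither $d$ nor $\Omega$ is restricted.
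\item Suppose that $W'$ has a strict local extremum, as it has for a typical double-well potential. Given two different ratios, at least one of them below $\kappa$, and a domain that contains a large ball, there are an initial state and an $L^\infty$-open set of loads for which the two viscous solutions have no common limit, see Theorem \ref{thm:dep}.
\end{itemize}
For such $W$, the selected evolution therefore depends on the ratio exactly through $\min(\nu/\sigma,\kappa)$, in the sense of Corollary \ref{cor:class}. In particular, the viscosity of \cite{GW} and the local viscosity define different rate-independent models.

We now describe related work. The vanishing viscosity approach goes back to \cite{EM}. Limits along subsequences are described by the parametrized and balanced viscosity solutions of \cite{MRS12,MRS16,MZ}. The viscous potential enters these definitions through the paths and the costs of jumps. Optimal controls for such solutions were shown to exist in \cite{KT}. Equation \eqref{eq:state} with $\sigma=0$ and its vector-valued version are analyzed in \cite{RSV}, where one of the stated aims is to find out which parts of the evolution depend on the approximation. For one degree of freedom and monotone loads, the limit has an explicit description \cite{RS}. Order methods for equations with dry friction were used in \cite{Mel} and in \cite{CD}. The latter paper also identifies the vanishing viscosity limit of a non-convex ordinary differential equation with a Perron solution. For a droplet model driven by one piecewise monotone parameter, a solution concept based on obstacle problems is proposed in \cite{FKP}, and its relation to balanced viscosity solutions is raised as a question. These results do not tell whether two viscosities in \eqref{eq:state} lead to the same limit under a load that increases in some parts of $\Omega$ and decreases in others.

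The difficulty is that the two solutions solve different equations and move at different speeds during a jump. We do not compare them directly. Instead, on each short time interval we place an equilibrium between them, which neither of them can cross. This is carried out in Sections \ref{sec:viscous} and \ref{sec:above}. The argument borrows from the no-passing rule for pinned elastic media \cite{Mid} and from the theory of mean curvature flow, namely from De Giorgi's barriers \cite{BP}, Ilmanen's interposition of a smooth surface between two weak flows \cite{Ilm}, and the fact that only countably many level sets can fatten.

For $\sigma>0$ the equation is of pseudo-parabolic type, and maximum principles for such equations hold only under restrictions \cite{SR}. In Section \ref{sec:below} we show that their failure leaves a permanent trace in the limit. During a jump, the velocity decays in space at the exponential rate $\sqrt{\nu/\sigma}$, whereas the equilibrium displacement decays at the rate $\sqrt{W''}$. If the first rate is the smaller one, distant material is dragged past its equilibrium position, and friction keeps it there. Section \ref{sec:control} contains the consequences for optimal control.

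\subsubsection*{Notation and function spaces}

We write $Q:=I\times\Omega$, $H:=L^2(\Omega)$, and $V:=H^1_0(\Omega)$ with $\|v\|_V:=\|\nabla v\|_H$. The norm of $L^p(\Omega)$ is $\|\cdot\|_p$. Inequalities between functions hold almost everywhere, and inequalities in $V^*$ are tested with non-negative functions. Elements of $H^1(I,H)$ are identified with representatives that are absolutely continuous in $t$ for almost all $x$. The open ball of radius $r$ around the origin is $D_r$. For $k\ge0$ we set $A_k:=-\Delta+k$. We use the norms $\|v\|_{A_k}^2:=\langle A_kv,v\rangle$ and $\|v\|_B^2:=\langle Bv,v\rangle$.

The operator $G:=(-\Delta)^{-1}\colon H\to V$ is compact and preserves positivity. Its kernel is bounded by a constant if $d=1$, and by $C|x-y|^{3/2-d}$ if $d\ge2$. By Young's inequality, $G$ is bounded on every $L^p(\Omega)$, and from $L^p(\Omega)$ to $L^q(\Omega)$ if $1/q=1/p-1/d\ge0$. Hence
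\begin{equation}\label{eq:green}
\|G^d\omega\|_\infty\le C\|\omega\|_1\qquad\forall\,\omega\in H.
\end{equation}

\section{The non-smooth evolution problem}\label{sec:problem}

The following assumption is in force throughout.

\begin{assumption}\label{ass:W}
The potential satisfies $W\in C^2(\R)$, $L:=\sup|W''|<\infty$, and $W(r)\ge-C(1+|r|)$ for all $r\in\R$.
\end{assumption}

It implies $0\le\kappa\le L$. A \emph{viscosity} is an operator $B=-\sigma\Delta+\nu$ with $\sigma,\nu\ge0$ and $0<\sigma+\nu\le1$. Its size and its ratio are
\[
|B|:=\sigma+\nu,\qquad k(B):=\nu/\sigma\in[0,\infty].
\]
The driving force is denoted by
\[
U(z,g):=\Delta z-W'(z)+g .
\]
A load $g\in H^1(I,H)$ is \emph{compatible} with $z_0\in V$ if $U(z_0,g(0))\in H$ and $|U(z_0,g(0))|\le1$. This says that the initial state is stable.

\begin{definition}
We call $z\in H^1(I,V)$ a solution of \eqref{eq:state} if $z(0)=z_0$ and $\lambda:=U(z,g)-B\dot z$ belongs to $L^\infty(Q)$ and satisfies $|\lambda|\le1$ and $\lambda\dot z=|\dot z|$.
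\end{definition}

For a compatible load there is exactly one solution $z=\cS_B(g)$, see Lemma \ref{lem:apriori}. Our first main result is proved in Section \ref{sec:above}.

\begin{theorem}\label{thm:indep}
Let $z_0\in V$ and $g\in H^1(I,H)$, and let $\cA\subset\R$ be an open interval such that $g+\alpha$ is compatible with $z_0$ for all $\alpha\in\cA$. Then there are functions $z^\alpha\colon\bar I\to V$, $\alpha\in\cA$, and an at most countable set $\mathcal N\subset\cA$, all independent of the viscosity, with the following properties.
\begin{enumerate}
\item Let $\alpha\in\cA\setminus\mathcal N$. For every sequence of viscosities with $k(B_n)\ge\kappa$ and $|B_n|\to0$ we have
\[
\cS_{B_n}(g+\alpha)\to z^\alpha\ \text{ in }L^2(I,V),\qquad
\cS_{B_n}(g+\alpha)(T)\to z^\alpha(T)\ \text{ in }V.
\]
\item For every viscosity with $k(B)\ge\kappa$ and every $t\in\bar I$ we have
\begin{equation}\label{eq:rate}
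\int_\cA\|\cS_B(g+\alpha)(t)-z^\alpha(t)\|_1\dal\le C|B|^{1/3}.
\end{equation}
The constant depends only on $\Omega$, $T$, $W$, $z_0$, $\cA$, and a bound for $\|g\|_{H^1(I,H)}$.
\item Let $\dot g\in L^\infty(Q)$. Then for almost all $\alpha\in\cA$ and all $t\in\bar I$, the states $z^\alpha(\tau)$ have at most two cluster points in $V$ as $\tau\to t$, and these are ordered. That is, every jump of $z^\alpha$ has one sign on all of $\Omega$.
\end{enumerate}
\end{theorem}

The second main result shows that the condition $k(B)\ge\kappa$ is sharp. Its proof occupies Section \ref{sec:below}.

\begin{theorem}\label{thm:dep}
Suppose that $W'$ has a strict local extremum, and let $0\le k<k'\le\kappa$. Then there is $\ell>0$, depending only on $d,W,k,k'$, such that the following holds whenever $\Omega$ contains a ball of radius $4\ell$. There are $z_0\in C_c^\infty(\Omega)$, $g_0\in H^1(I,H)$, an order interval $\cZ=\{v\in H\mid\zeta_-\le v\le\zeta_+\}$, and numbers $\eta,c_*,\sigma_0>0$ such that every $g\in H^1(I,H)$ with $\|g-g_0\|_{L^\infty(Q)}\le\eta$ is compatible with $z_0$ and satisfies
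\begin{align}
\cS_B(g)(t)&\in\cZ&&\text{for all }t\in\bar I,&&\text{if }k(B)\ge k',\label{eq:inside}\\
\dist_H\bigl(\cS_B(g)(t),\cZ\bigr)&\ge c_*&&\text{for all }t\in[\tfrac34T,T],&&\text{if }k(B)=k\text{ and }\sigma\le\sigma_0.\label{eq:outside}
\end{align}
\end{theorem}

The two theorems together classify the ratios. Let $B^k_\eps$ be the viscosity of ratio $k\in[0,\infty]$ and size $\eps$. For fixed $d$, $T$, and $W$, we call $k$ and $k'$ \emph{equivalent} if, for all $\Omega$ and all $z_0,g,\cA$ as in Theorem \ref{thm:indep},
\[
\cS_{B^k_\eps}(g+\alpha)-\cS_{B^{k'}_\eps}(g+\alpha)\to0\quad\text{in }L^2(Q)\text{ as }\eps\searrow0,\quad\text{for almost all }\alpha\in\cA.
\]

\begin{corollary}\label{cor:class}
Suppose that $W'$ has a strict local extremum. Then $k,k'\in[0,\infty]$ are equivalent if and only if $\min(k,\kappa)=\min(k',\kappa)$.
\end{corollary}

\begin{proof}
We may assume $k<k'$. If $k\ge\kappa$, the ratios are equivalent by Theorem \ref{thm:indep}. If $k<\kappa$, apply Theorem \ref{thm:dep} to $k$ and $\min(k',\kappa)$, and take $g=g_0$ and $\cA=(-\eta,\eta)$.
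\end{proof}

\begin{remark}
The viscosity of \cite{GW} has ratio $0$. If $W$ is concave, for instance $W(r)=-M\sqrt{1+r^2}$ with $M>0$, then $\kappa=0$ and Theorem \ref{thm:indep} covers all viscosities. If $W'$ has a strict local extremum, then $\kappa>0$ and the ratio $0$ is not equivalent to any other one. For the initial conditions $z_0=0$, $g(0)=0$ of \cite{GW} and $W'(0)=0$, one can take $\cA=(-1,1)$ in Theorem \ref{thm:indep}.
\end{remark}

\section{The viscous state equation}\label{sec:viscous}

The results of this section do not require $k(B)\ge\kappa$.

\subsection{Existence of solutions and a-priori estimates}

The existence proof and the energy estimates follow the pattern of \cite{GW,SWW}. In addition, we estimate the amount by which the driving force exceeds the friction threshold.

\begin{lemma}\label{lem:apriori}
Let $B$ be a viscosity, and let $g$ be compatible with $z_0$ and satisfy $\|g\|_{H^1(I,H)}\le M$. Then \eqref{eq:state} has a unique solution $z$. With $u:=U(z,g)$ and $m:=(|u|-1)^+$ we have
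\begin{equation}\label{eq:apriori}
\|\dot z\|_{L^1(Q)}+\sup_{t\in\bar I}\|\Delta z(t)\|_H\le C,\qquad\|m\|_{L^1(Q)}\le C|B|,
\end{equation}
where $C$ depends only on $\Omega,T,W,z_0,M$. If compatible loads converge weakly in $H^1(I,H)$, then the solutions for fixed $B$ converge in $C(\bar I,V)$ to the solution for the limit load.
\end{lemma}

\begin{proof}
First let $\sigma>0$. The operator $T_B:=(B+\partial\|\cdot\|_1)^{-1}\colon V^*\to V$ is Lipschitz continuous, and \eqref{eq:state} is the initial value problem $\dot z=T_B(U(z,g))$ in $V$. It has a unique solution $z\in C^1(\bar I,V)$. Set $w:=\dot z$ and $h:=g-W'(z)$. Then $|\dot h|\le|\dot g|+L|w|$, $u\in H^1(I,V^*)$, and $w=T_B(u)\in H^1(I,V)$. Compatibility gives $w(0)=0$.

Testing the equation with $w$ yields
\[
\frac{\mathrm d}{\mathrm dt}\mathcal E(z,g)+\|w\|_1+\|w\|_B^2=-(\dot g,z)_H .
\]
By Assumption \ref{ass:W} the energy is coercive. Hence $\|z\|_{C(\bar I,V)}$, $\|w\|_{L^1(Q)}$, and $\int_I\|w\|_B^2\dt$ are bounded. By Poincar\'e's inequality, $\|w\|^2_{L^2(Q)}+\|\dot h\|_{L^2(Q)}^2\le C/|B|$.

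The function $\lambda=u-Bw\in H^1(I,V^*)$ satisfies $\langle\lambda(\tau)-\lambda(t),w(t)\rangle\le0$ for all $\tau,t$. Thus $\langle\dot\lambda,w\rangle=0$ almost everywhere, which means $\frac12\frac{\mathrm d}{\mathrm dt}\|w\|_B^2+\|w\|_V^2=(\dot h,w)_H$. We obtain
\begin{equation}\label{eq:second}
\sup_{t\in\bar I}\|w(t)\|_B^2+\|w\|_{L^2(I,V)}^2\le C/|B|,
\end{equation}
and in particular $\|\nu w(t)\|_H\le C$. The function $v:=-\Delta z$ solves $\sigma\dot v+v=h-\lambda-\nu w$ with $v(0)\in H$, and the right-hand side is bounded in $L^\infty(I,H)$. This gives the bound for $\Delta z$, and it shows that $u=h-v\in H^1(I,H)$ solves
\[
\sigma\dot u+u=\lambda+\nu w+\sigma\dot h .
\]
Since $|u(0)|\le1$ and $|\lambda|\le1$, it follows that
\[
m(t)\le\frac1\sigma\int_0^te^{-(t-\tau)/\sigma}\bigl(\nu|w(\tau)|+\sigma|\dot h(\tau)|\bigr)\dtau .
\]
Integration over $Q$ completes the proof of \eqref{eq:apriori} for $\sigma>0$.

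Next let $z,\tilde z$ be solutions for the parameters $(\sigma,\nu)$, $(\tilde\sigma,\nu)$ and the loads $g,\tilde g$, where $\sigma,\tilde\sigma\ge0$. By monotonicity of the friction term, $y:=z-\tilde z$ satisfies
\begin{equation}\label{eq:stab}
\|\dot y\|_B^2+\frac12\frac{\mathrm d}{\mathrm dt}\|y\|_V^2
\le L\|y\|_H\|\dot y\|_H+\bigl(|\sigma-\tilde\sigma|\,\|\dot{\tilde z}\|_V+\|g-\tilde g\|_{V^*}\bigr)\|\dot y\|_V .
\end{equation}
Young's and Gronwall's inequalities give uniqueness for $\sigma=0$. To prove existence, fix $\nu>0$ and let $\sigma\searrow0$; the above estimates remain valid for $\sigma+\nu\le2$. By \eqref{eq:second} and \eqref{eq:stab}, the solutions are bounded in $H^1(I,V)$ and converge in $C(\bar I,V)\cap H^1(I,H)$. The functions $\lambda$ converge weakly-$*$ in $L^\infty(Q)$, so the limit is a solution. The estimates \eqref{eq:apriori} and the bound in $H^1(I,V)$ carry over by weak lower semicontinuity. The last assertion follows from \eqref{eq:stab} and the compact embedding $H^1(I,H)\hookrightarrow L^2(I,V^*)$.
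\end{proof}

\subsection{Stationary barriers}

The next lemma is a maximum principle in which the differential inequality is needed only where the function increases.

\begin{lemma}\label{lem:linear}
Let $k,\sigma\ge0$ and $A:=A_k$. Let $y\in H^1(t_0,t_1;V)$ and $\varphi\in H$ be such that $\sigma A\dot y+Ay\in L^2(t_0,t_1;H)$ and
\[
\sigma A\dot y+Ay\le\varphi\qquad\text{a.e.\ on }\{\dot y>0\}.
\]
If $\zeta\in H^1(\Omega)$ satisfies $A\zeta\ge\varphi$ in $V^*$ and $y(t_0)\le\zeta$, then $y(t)\le\zeta$ for all $t\in[t_0,t_1]$.
\end{lemma}

\begin{proof}
Let $\Pi$ be the projection in $(V,\|\cdot\|_A)$ onto the non-empty closed convex set $\{v\in V\mid v\le\zeta\}$, and let $p:=y-\Pi y$. Then $p(t_0)=0$ and $\frac12\frac{\mathrm d}{\mathrm dt}\|p\|_A^2=\langle Ap,\dot y\rangle$. We show that this derivative is non-positive for almost all $t$.

Set $w:=\dot y(t)$ and $\theta:=\zeta-\Pi y(t)\ge0$. For $\tau>\sigma$, the function $\phi:=(\tau w-\theta)^+$ belongs to $V$ and vanishes outside $\{w>0\}$. The assumptions therefore give $\langle Ay-A\zeta,\phi\rangle\le-\sigma\langle Aw,\phi\rangle$. Since $\Pi y+\tau w-\phi\le\zeta$, the variational inequality for the projection yields $\tau\langle Ap,w\rangle\le\langle Ap,\phi\rangle$. Using $p=y-\zeta+\theta$, we find
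\[
\tau\langle Ap,w\rangle\le\langle A(\theta-\sigma w),\phi\rangle
=-\|\phi\|_A^2+(\tau-\sigma)\langle Aw,\phi\rangle\le\frac{(\tau-\sigma)^2}4\|w\|_A^2 .
\]
We divide by $\tau$ and let $\tau\searrow\sigma$. The right-hand side tends to zero, also if $\sigma=0$.
\end{proof}

For the nonlinear equation we use the functions $f_k(r):=kr-W'(r)$.

\begin{lemma}\label{lem:barrier}
Let $0\le k<\infty$ and $k(B)\ge k$. Let $z\in H^1(t_0,t_1;V)$ satisfy the inclusion in \eqref{eq:state} with a load $g\in L^2(t_0,t_1;H)$. Let $\zeta_\pm\in H^1(\Omega)$ with $\Delta\zeta_\pm\in H$ and $\zeta_-\le z(t_0)\le\zeta_+$. Suppose that there is $\vartheta>0$ such that, for almost all $(t,x)$ and all $r\in[\zeta_-(x),\zeta_+(x)]$,
\begin{equation}\label{eq:barrier}
\begin{aligned}
U(\zeta_+,g)+f_k(r)-f_k(\zeta_+)&\le1-\vartheta,\\
U(\zeta_-,g)+f_k(r)-f_k(\zeta_-)&\ge-1+\vartheta .
\end{aligned}
\end{equation}
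Then $\zeta_-\le z(t)\le\zeta_+$ for all $t\in[t_0,t_1]$. One may also take $\zeta_-\equiv-\infty$ or $\zeta_+\equiv+\infty$ and omit the corresponding line of \eqref{eq:barrier}.
\end{lemma}

\begin{proof}
Let $t'$ be the largest time up to which the assertion holds, and suppose $t'<t_1$. For $t''\in(t',t_1]$ define
\[
\omega(x):=\max_{t\in[t',t'']}\dist\bigl(z(t,x),[\zeta_-(x),\zeta_+(x)]\bigr)\le\int_{t'}^{t''}|\dot z(t,x)|\dt
\]
and $\psi:=((k+L)\omega-\vartheta)^+\in H$. The equation can be written as
\[
\sigma A_k\dot z+A_kz=g+f_k(z)-\lambda-(\nu-k\sigma)\dot z,
\]
where $\nu-k\sigma\ge0$. Let $r$ be the point of $[\zeta_-,\zeta_+]$ nearest to $z$. For $t\in(t',t'')$, the right-hand side is at most $g+f_k(r)+(k+L)\omega-1$ on $\{\dot z>0\}$. Since $A_k\zeta_+=g+f_k(\zeta_+)-U(\zeta_+,g)$, this is at most $A_k\zeta_++\psi$ by \eqref{eq:barrier}. As $A_kG\psi\ge\psi$, Lemma \ref{lem:linear} gives $z\le\zeta_++G\psi$ on $[t',t'']$. In the same way $z\ge\zeta_--G\psi$. Hence
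\[
\omega\le G\psi\le(k+L)G\omega .
\]
Iterating $d$ times and using \eqref{eq:green}, we get $\|\omega\|_\infty\le C\|\omega\|_1$, which tends to zero as $t''\searrow t'$. So $\psi=0$ for $t''$ close to $t'$, and then $\omega=0$. This contradicts the choice of $t'$.
\end{proof}

\section{Passing to the limit above the threshold}\label{sec:above}

In this section all viscosities satisfy $k(B)\ge\kappa$. We can then apply Lemma \ref{lem:barrier} with $k=\kappa$. Since $f_\kappa$ is non-decreasing, \eqref{eq:barrier} reduces to
\begin{equation}\label{eq:barrier2}
U(\zeta_+,g)\le1-\vartheta,\qquad U(\zeta_-,g)\ge-1+\vartheta .
\end{equation}
These conditions do not involve the viscosity.

\subsection{Comparison of solutions with different viscosities}

We need two auxiliary results. The first one provides an equilibrium between two states. It is a variant of the method of sub- and supersolutions.

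\begin{lemma}\label{lem:inter}
Let $\gamma\in H$, and let $v_1\le v_2$ in $V$ satisfy $U(v_1,\gamma)\ge-1$ and $U(v_2,\gamma)\le1$. Then there is $\zeta\in V$ with $v_1\le\zeta\le v_2$, $\Delta\zeta\in H$, and $|U(\zeta,\gamma)|\le1$.
\end{lemma}

\begin{proof}
Let $P(x,r)$ be the projection of $r$ onto $[v_1(x),v_2(x)]$, and let $\widehat W(x,r):=\int_0^rW'(P(x,\tau))\dtau$. The derivative of $\widehat W$ with respect to $r$ is bounded by a function in $H$. Hence
\[
v\mapsto\int_\Omega\frac12|\nabla v|^2+\widehat W(x,v)-\gamma v+(v-v_2)^++(v_1-v)^+\dx
\]
has a minimizer $\zeta$ in $V$. It satisfies $\Delta\zeta-W'(P(\cdot,\zeta))+\gamma=\lambda$, where $|\lambda|\le1$, $\lambda=1$ on $\{\zeta>v_2\}$, and $\lambda=-1$ on $\{\zeta<v_1\}$. Testing with $\phi:=(\zeta-v_2)^+$ gives
\[
\|\phi\|_V^2=\langle U(v_2,\gamma)-1,\phi\rangle\le0 .
\]
So $\zeta\le v_2$, and likewise $\zeta\ge v_1$. It follows that $U(\zeta,\gamma)=\lambda$.
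\end{proof}

The second result allows us to absorb errors that are small only in $L^1(\Omega)$ into a constant shift of the load.

\begin{lemma}\label{lem:absorb}
There is $C_1>0$ such that for each $\omega\in H$ with $\omega\ge0$ there is $\phi\in V$ with $\Delta\phi\in H$ and
\[
\phi\ge0,\qquad\|\phi\|_1\le C_1\|\omega\|_1,\qquad\Delta\phi+L\phi\le-\omega+C_1\|\omega\|_1 .
\]
\end{lemma}

\begin{proof}
The function $\phi:=\sum_{n=0}^{d-1}L^nG^{n+1}\omega$ satisfies $\Delta\phi+L\phi=-\omega+L^dG^d\omega$. Now use \eqref{eq:green}.
\end{proof}

From now on let $z_0,g,\cA$ be as in Theorem \ref{thm:indep}. Constants have the dependencies stated there. For $\delta\in(0,T]$ we define
\[
\osc_\delta g(x):=\max_{|t-\tau|\le3\delta}|g(t,x)-g(\tau,x)| .
\]
We have $\|\osc_\delta g\|_1\le C\sqrt\delta$ by the Cauchy--Schwarz inequality.

\begin{theorem}\label{thm:comparison}
There is $C_0>0$ with the following property. Let $B_1,B_2$ be viscosities with $k(B_i)\ge\kappa$ and $|B_i|\le\eps$, let $\delta\in(0,T]$, and set $E:=\|\osc_\delta g\|_1+\eps/\delta$. Let $\alpha_1,\alpha_2\in\cA$ satisfy $\alpha_2-\alpha_1\ge C_0E$. Then $z_i:=\cS_{B_i}(g+\alpha_i)$ satisfy
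\[
\|(z_1(t_1)-z_2(t_2))^+\|_1\le C_0E\qquad\text{for all }t_1,t_2\in\bar I\text{ with }|t_1-t_2|\le\delta .
\]
\end{theorem}

\begin{proof}
Let $u_i,m_i$ be associated with $z_i$ as in Lemma \ref{lem:apriori}. We first select times at which both solutions are almost in equilibrium. Set $\tau_0:=0$, so that $m_i(\tau_0)=0$. For $1\le n\le\lfloor T/\delta\rfloor$ choose $\tau_n\in((n-1)\delta,n\delta)$ at which $\|m_1+m_2\|_1$ does not exceed its mean over this interval. By \eqref{eq:apriori}, the function
\[
\omega:=2\osc_\delta g+\sum_n\bigl(m_1(\tau_n)+m_2(\tau_n)\bigr)\in H
\]
satisfies $\|\omega\|_1\le CE$. Let $J_n:=[\tau_n,\tau_n+3\delta]\cap\bar I$. Then $\tau_{n+1}\in J_n$, and any two times at distance at most $\delta$ lie in a common $J_n$.

Take $\phi$ from Lemma \ref{lem:absorb}. The function $\tilde z_1:=z_1-\phi$ satisfies the inclusion with the viscosity $B_1$ and the load
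\[
\tilde g_1:=g+\alpha_1+\Delta\phi+W'(z_1-\phi)-W'(z_1)\le g+\alpha_1-\omega+C_1\|\omega\|_1,
\]
because $U(\tilde z_1,\tilde g_1)=u_1$. If $C_0$ is large enough, then $\|\phi\|_1\le C_0E$ and
\[
\vartheta:=\tfrac12\bigl(\alpha_2-\alpha_1-C_1\|\omega\|_1\bigr)>0 .
\]
Define the time-independent loads $\gamma_n:=g(\tau_n)-\osc_\delta g+\alpha_2-m_2(\tau_n)-\vartheta$. By the choice of $\omega$,
\begin{equation}\label{eq:between}
\tilde g_1(t)+m_1(\tau_n)+\vartheta\le\gamma_n\le g(t)+\alpha_2-m_2(\tau_n)-\vartheta\qquad\forall\,t\in J_n .
\end{equation}

We argue by induction on $n$. Suppose that $\tilde z_1(\tau_n)\le z_2(\tau_n)$, which is true for $n=0$. Since $|u_i|\le1+m_i$, inequality \eqref{eq:between} at $t=\tau_n$ gives
\[
U(\tilde z_1(\tau_n),\gamma_n)\ge-1,\qquad U(z_2(\tau_n),\gamma_n)\le1 .
\]
Lemma \ref{lem:inter} yields $\zeta_n$ with $\tilde z_1(\tau_n)\le\zeta_n\le z_2(\tau_n)$ and $|U(\zeta_n,\gamma_n)|\le1$. Using \eqref{eq:between} again, we see that
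\[
U(\zeta_n,\tilde g_1(t))\le1-\vartheta,\qquad U(\zeta_n,g(t)+\alpha_2)\ge-1+\vartheta\qquad\forall\,t\in J_n .
\]
By Lemma \ref{lem:barrier} and \eqref{eq:barrier2}, $\zeta_n$ is an upper barrier for $\tilde z_1$ and a lower barrier for $z_2$. Thus
\[
z_1(t_1)-\phi\le\zeta_n\le z_2(t_2)\qquad\forall\,t_1,t_2\in J_n .
\]
This completes the induction step and implies the assertion.
\end{proof}

\subsection{The common limit}

\begin{proof}[Proof of Theorem \ref{thm:indep}]
By \eqref{eq:apriori}, all states $\cS_B(g+\alpha)(t)$ lie in one compact subset of $V$. Let $Z(\alpha,t)$ be the set of all limits in $V$ of sequences $\cS_{B_n}(g+\alpha)(t_n)$ with $k(B_n)\ge\kappa$, $|B_n|\to0$, and $t_n\to t$. This set is non-empty and compact. We apply Theorem \ref{thm:comparison} to two such sequences, with $\delta=\min(T,\sqrt\eps+|t_1-t_2|)$. It follows that
\begin{equation}\label{eq:order}
v\le v'\qquad\text{for all }v\in Z(\alpha,t),\ v'\in Z(\alpha',t),\ \alpha<\alpha'.
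\end{equation}
Hence the monotone limits
\[
z^-(\alpha,t):=\lim_{\beta\nearrow\alpha}v_\beta,\qquad z^+(\alpha,t):=\lim_{\beta\searrow\alpha}v_\beta,\qquad v_\beta\in Z(\beta,t),
\]
exist in $V$ and do not depend on the choice of $v_\beta$. Every element of $Z(\alpha,t)$ lies between $z^-(\alpha,t)$ and $z^+(\alpha,t)$, and $z^+(\alpha,t)\le z^-(\alpha',t)$ for $\alpha<\alpha'$. We define $z^\alpha(t):=z^+(\alpha,t)$.

\emph{Proof of 1.} Consider the gap
\[
\Gamma(\alpha,t):=\int_\Omega z^+(\alpha,t)-z^-(\alpha,t)\dx
=\inf_{\beta<\alpha<\beta'}\Bigl(\max_{v\in Z(\beta',t)}\int_\Omega v\dx-\min_{v\in Z(\beta,t)}\int_\Omega v\dx\Bigr).
\]
The maps $t\mapsto Z(\beta,t)$ have closed graphs, so $\Gamma$ is upper semicontinuous in $t$. By the ordering, the sum of $\Gamma(\alpha,t)$ over finitely many distinct values of $\alpha$ is bounded by a constant that is independent of $t$ and of these values. Therefore
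\[
\mathcal N:=\Bigl\{\alpha\in\cA\Bigm|\Gamma(\alpha,T)+\int_I\Gamma(\alpha,t)\dt>0\Bigr\}
\]
is at most countable. For $\alpha\notin\mathcal N$ we have $Z(\alpha,t)=\{z^\alpha(t)\}$ for $t=T$ and for almost all $t$. The claim follows by compactness and dominated convergence.

\emph{Proof of 2.} Take $\eps:=|B|$ and $\delta:=T\eps^{2/3}$ in Theorem \ref{thm:comparison}. Then $h:=C_0E\le C\eps^{1/3}$. Let $\alpha\pm h\in\cA$ and $z:=\cS_B(g+\alpha)$. Letting the other viscosity tend to zero, we obtain
\[
\|(z(t)-z^+(\alpha+h,t))^+\|_1\le h,\qquad\|(z^-(\alpha-h,t)-z(t))^+\|_1\le h .
\]
Since $z^-(\alpha-h,t)\le z^\alpha(t)\le z^+(\alpha+h,t)$, this implies
\[
\|z(t)-z^\alpha(t)\|_1\le2h+\int_\Omega z^+(\alpha+h,t)\dx-\int_\Omega z^-(\alpha-h,t)\dx .
\]
The functions $\alpha\mapsto\int_\Omega z^\pm(\alpha,t)\dx$ are bounded and agree almost everywhere. So the integral of the right-hand side with respect to $\alpha$ is at most $Ch$. The remaining values of $\alpha$ form a set of measure at most $2h$.

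\emph{Proof of 3.} Now $\|\osc_\delta g\|_1\le3|\Omega|\|\dot g\|_{L^\infty(Q)}\delta$. The argument for \eqref{eq:order} then gives a constant $c$ such that
\begin{equation}\label{eq:cone}
\|(z^\alpha(t)-z^{\alpha'}(t'))^+\|_1\le c|t-t'|\qquad\text{if }\alpha'-\alpha>c|t-t'| .
\end{equation}
Let $\Phi(\alpha,t):=\alpha+\int_\Omega z^\alpha(t)\dx$, extended by $-\infty$ to the left and by $+\infty$ to the right of $\cA$. By \eqref{eq:cone} we have $\Phi(\alpha,t)\le\Phi(\alpha',t')$ if $\alpha'-\alpha>c|t-t'|$. Consequently, the functions
\[
a_r(t):=\sup\{\alpha\in\R\mid\Phi(\alpha,t)<r\},\qquad r\in\R,
\]
are Lipschitz continuous. For rational $r<r'$, let $P_{r,r'}$ be the set $\{a_r=a_{r'}\}$ without those points of $I$ at which both functions are differentiable with the same non-zero derivative. Then $\dot a_r=0$ almost everywhere on $P_{r,r'}$, so $a_r(P_{r,r'})$ is a null set.

Let $\alpha$ lie in none of these null sets, and let $z^\alpha(t_n)\to v$ with $t_n\to t$, $t_n\ne t$. By \eqref{eq:cone} we have $z^-(\alpha,t)\le v\le z^+(\alpha,t)$. Suppose that $v$ differs from both bounds. Then there are rational numbers $r,r'$ with
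\[
\alpha+\int_\Omega z^-(\alpha,t)\dx<r<\alpha+\int_\Omega v\dx<r'<\Phi(\alpha,t).
\]
It follows that $a_r(t)=a_{r'}(t)=\alpha$ and $a_r(t_n)\le\alpha\le a_{r'}(t_n)$ for large $n$. This is impossible for two functions with the same non-zero derivative at $t$. Hence $t\in P_{r,r'}$, contrary to the choice of $\alpha$. Thus $v$ is one of the two ordered states $z^\pm(\alpha,t)$.
\end{proof}

\section{Dependence on the viscosity below the threshold}\label{sec:below}

In this section we prove Theorem \ref{thm:dep}. The initial state is unstable in a ball. This ball is surrounded by a layer with a small reserve of friction, and then by a wide stable region that is about to slip. The layer shields the wide region until the jump has reached a definite size.

\subsection{Construction of the data}

After replacing $(z,g,W)$ by $(-z,-g,W(-\,\cdot))$ if necessary, we may assume that $W'$ has a strict local minimum at $r_*$. Then $W''(r_*)=0$. Let $r_2$ be a point nearest to $r_*$ with $W''(r_2)=\frac12(k+k')$. It exists because $0<\frac12(k+k')<\kappa$. There is an open interval $J$ containing $r_*$ and $r_2$ on which $W''<k'$. Fix $\mu_1,\mu_2>0$ with
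\[
k<\mu_1^2<\mu_2^2<W''(r_2).
\]
By the mean value theorem there are $r_1<r_*<r_3$, arbitrarily close to $r_*$, such that $W''(r_1)<0$ and $W'(r_1)<W'(r_3)$. We choose them so close to $r_*$ that, with $a:=r_3-r_1$,
\[
W''>\mu_2^2\ \text{ on }[r_2,r_2+a],\qquad[\min(r_1,r_2),\max(r_1,r_2)+a]\subset J .
\]
Let $\Lambda:=-\frac13W''(r_1)$, and choose $R_0$ such that $\Lambda$ is the first Dirichlet eigenvalue of $-\Delta$ on $D_{R_0}$. Let $\phi\ge0$ be the eigenfunction with $\int\phi\dx=1$, extended by zero. Fix $\delta_1\in(0,a]$ with
\[
2L\delta_1\le\tfrac18,\qquad W''\le-2\Lambda\ \text{ on }[r_1,r_1+\delta_1].
\]
Let $M:=La+1$, let $\rho>0$ solve $M\rho=\mu_2(a-\frac12M\rho^2)$, and set $R_1:=R_0+\rho$. Then
\[
\zeta(x):=\begin{cases}
a&\text{if }|x|\le R_0,\\
a-\frac12M(|x|-R_0)^2&\text{if }R_0\le|x|\le R_1,\\
(a-\frac12M\rho^2)\,e^{-\mu_2(|x|-R_1)}&\text{if }|x|\ge R_1
\end{cases}
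\]
is a positive, radially non-increasing function in $C^{1,1}(\R^d)$. Fix also $\chi\in C_c^\infty(D_{R_1})$ with $\chi\ge0$ and $-\Delta\chi\ge1$ on $D_{R_0}$.

Four parameters remain. They are chosen in the following order.
\begin{itemize}
\item A small number $\delta_0\in(0,\delta_1)$, such that $\beta:=2L(1+\|\Delta\chi\|_\infty)\delta_0\le1$.
\item A large radius $\ell\ge2R_1$. The domain is then arbitrary with $D_{4\ell}\subset\Omega$, which is no restriction after a translation.
\item A small number $\eta>0$, depending on $\delta_0,\ell,\Omega$, with $7\eta\le\min(\frac18,\delta_0)$.
\item A small number $\sigma_0>0$.
\end{itemize}
Constants $c,C>0$ do not depend on these parameters, on $\Omega$, or on $\sigma$ and $g$. Constants $C_\Omega$ may depend on $\delta_0,\ell,\Omega$, but not on $\eta,\sigma,g$.

Choose $z_0\in C_c^\infty(\Omega)$ with $z_0=r_1$ on $D_{R_0}$, with $z_0=r_2$ on $D_{3\ell}\setminus D_{R_1}$, and with values between $r_1$ and $r_2$ on $D_{R_1}\setminus D_{R_0}$. Define
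\[
s:=\beta\,\mathbf 1_{D_{R_1}\setminus D_{R_0}}+\mathbf 1_{\Omega\setminus D_{3\ell}},\qquad
g_0(t):=-\Delta z_0+W'(z_0)+1-s+\eta\Bigl(\frac{8t}T-2\Bigr),
\]
and let $\cZ$ be the order interval with $\zeta_-:=z_0$ and $\zeta_+:=z_0+\zeta$. If $\|g-g_0\|_{L^\infty(Q)}\le\eta$, then
\begin{equation}\label{eq:q}
U(z_0,g)=1-s+q,\qquad|q|\le7\eta,\qquad q(0)\le0,\qquad q(t)\ge\eta\ \text{ for }t\ge T/2 .
\end{equation}
In particular, $g$ is compatible. We abbreviate $b(y):=W'(z_0+y)-W'(z_0)$.

\begin{lemma}\label{lem:inside}
If $\ell$ is large and $\eta$ is small, then \eqref{eq:inside} holds.
\end{lemma}

\begin{proof}
We verify \eqref{eq:barrier} with $k'$ in place of $k$. We have
\[
U(\zeta_-,g)\ge-7\eta,\qquad U(\zeta_+,g)=1-s+q-\bigl(-\Delta\zeta+b(\zeta)\bigr).
\]
For $x\in D_{3\ell}$ the interval $[\zeta_-(x),\zeta_+(x)]$ lies in $J$, where $f_{k'}$ is increasing. Moreover,
\[
-\Delta\zeta+b(\zeta)\ge\begin{cases}
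W'(r_3)-W'(r_1)&\text{on }D_{R_0},\\
M-La&\text{on }D_{R_1}\setminus D_{R_0},\\
\bigl(\min_{[r_2,r_2+a]}W''-\mu_2^2\bigr)\zeta&\text{on }D_{3\ell}\setminus D_{R_1}.
\end{cases}
\]
The right-hand side has a positive lower bound, so \eqref{eq:barrier} holds in $D_{3\ell}$ for small $\eta$. Outside $D_{3\ell}$ we have $s=1$, $\Delta\zeta\le L\zeta$, $|b(\zeta)|\le L\zeta$, and $|f_{k'}(r)-f_{k'}(\zeta_\pm)|\le2L\zeta$. There \eqref{eq:barrier} holds as soon as $4L\zeta\le\frac12$, which is true for large $\ell$. Lemma \ref{lem:barrier} gives the claim.
\end{proof}

\subsection{The beginning of the jump}

For the rest of this section let $A:=A_k$, $B:=\sigma A$, $y:=\cS_B(g)-z_0$, and $v:=Ay$. By \eqref{eq:q} the equation takes the form
\begin{equation}\label{eq:v}
\sigma\dot v+v=F-s+1-\lambda,\qquad v(0)=0,\qquad F:=q+ky-b(y),
\end{equation}
where $|F|\le7\eta+2L|y|$. With $\bar y:=\max_t|y|\in H$ we get $|v|\le4+2L\bar y$, and hence $\bar y\le G(4+2L\bar y)$. Iteration and \eqref{eq:green} show that $\bar y$ is bounded. Therefore $v$ and $y$ are Lipschitz continuous in time with values in $L^\infty(\Omega)$, and $y(t)\in C^1(\Omega)$.

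For $i=0,1$ let $t_i$ be the first time at which $\|y(t)\|_\infty=\delta_i$, and let $t_i:=T$ if there is no such time. On $[0,t_1]$ we have $|F|\le\frac14$.

\begin{lemma}\label{lem:forward}
On $[0,t_1]$ we have $\dot y\ge0$ and
\begin{equation}\label{eq:hull}
-s-\max_{\tau\le t}|F(\tau)|\le v(t)\le\max_{\tau\le t}\,(F(\tau)-s)^+\le\tfrac14 .
\end{equation}
On $[0,t_0]$ we have $y\le C_\Omega\eta$ in $\Omega\setminus D_{R_1}$.
\end{lemma}

\begin{proof}
Consider an interval $[0,t']\subset[0,t_1]$ on which $v\le\frac12$. There the driving force $u=1-s+F-v$ satisfies $u\ge-1$. Testing $\sigma A\dot y=u-\lambda$ with $\dot y^-:=\max(-\dot y,0)$ gives
\[
\sigma\|\dot y^-\|_A^2=-\int_\Omega(u+1)\dot y^-\dx\le0 .
\]
Thus $\dot y\ge0$. Since $\dot y(t)\in H^2_{\mathrm{loc}}(\Omega)$, we have $\dot v=A\dot y=0$ almost everywhere on $\{\dot y=0\}$. So \eqref{eq:v} becomes
\[
\sigma\dot v=\mathbf 1_{\{\dot y>0\}}\,(F-s-v).
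\]
For almost every $x$, this makes $v(t,x)$ a weighted mean of $0$ and the values $F(\tau,x)-s(x)$, $\tau\le t$. We obtain \eqref{eq:hull} on $[0,t']$. As $v$ is continuous with values in $L^\infty(\Omega)$, we can take $t'=t_1$.

In $D_{3\ell}\setminus D_{R_1}$ we have $b(y)\ge ky$ on $[0,t_1]$, because $0\le y\le a$. Outside $D_{3\ell}$ we have $s=1$. Hence
\begin{equation}\label{eq:source}
F-s\le7\eta\qquad\text{in }[0,t_1]\times(\Omega\setminus D_{R_1})\ \text{ and in }[0,t_0]\times(\Omega\setminus D_{R_0}),
\end{equation}
where the second statement uses $\beta\ge2L\delta_0$. By \eqref{eq:source} and the definitions of $\beta$ and $\chi$, we also have $F-s\le7\eta-2L\delta_0\Delta\chi$ in $[0,t_0]\times\Omega$. Since $\sigma A\dot y+Ay=F-s$ on $\{\dot y>0\}$, Lemma \ref{lem:linear} yields $y\le7\eta\,G1+2L\delta_0\chi$ on $[0,t_0]$. This proves the last claim.
\end{proof}

Next we show that the solution grows from size $\delta_0$ to size $\delta_1$ in a time of order $\sigma$.

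\begin{lemma}\label{lem:growth}
If $\eta$ and then $\sigma_0$ are small and $\sigma\le\sigma_0$, then $t_1<\frac34T$ and
\[
\Theta:=\frac{t_1-t_0}\sigma\le C(1+|\log\delta_0|),\qquad\int_{D_{R_1}}y(t_1)\dx\ge c .
\]
\end{lemma}

\begin{proof}
Let $X(t):=\int_\Omega y(t)\phi\dx$. On $[0,t_1]$ this function is non-decreasing with values in $[0,\delta_1]$. By Green's formula, $\langle-\Delta w,\phi\rangle\le\Lambda\int_\Omega w\phi\dx$ for all non-negative $w\in V$. We use this for $w=\dot y$ and $w=y$. In $D_{R_0}$ we have $s=0$, $\lambda\le1$, and $-b(y)\ge2\Lambda y$. Therefore
\begin{equation}\label{eq:growth}
\sigma(\Lambda+k)\dot X\ge\sigma\langle A\dot y,\phi\rangle\ge\int_\Omega\bigl(q+\Delta y-b(y)\bigr)\phi\dx\ge\Lambda X+\int_\Omega q\phi\dx\qquad\text{on }[0,t_1].
\end{equation}
If $t_1\ge\frac34T$, then \eqref{eq:q} and \eqref{eq:growth} give $\sigma(\Lambda+k)\delta_1\ge\eta T/4$. This is false for small $\sigma_0$. Thus $t_1<\frac34T$, and $\|y(t_i)\|_\infty=\delta_i$ for $i=0,1$.

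By \eqref{eq:hull} and \eqref{eq:source} we have $-\Delta y(t_i)\le v(t_i)\le7\eta$ outside $D_{R_i}$. The maximum principle gives
\[
\max_{\bar D_{R_i}}y(t_i)\ge\delta_i-C_\Omega\eta\ge\delta_i/2
\]
for small $\eta$. Moreover, \eqref{eq:hull} shows $|\Delta y(t_i)|\le C\delta_i$ in $D_{3\ell}$. The interior gradient estimate yields $|\nabla y(t_i)|\le C\delta_i$ in $D_{2R_1}$. So $y(t_i)\ge\delta_i/4$ on a ball of radius $c$ with center in $\bar D_{R_i}$. For $i=1$ this proves the integral bound. For $i=0$ it gives $X(t_0)\ge c\delta_0$.

If $\eta$ is small, \eqref{eq:growth} now implies $\sigma(\Lambda+k)\dot X\ge\frac12\Lambda X$ on $[t_0,t_1]$. Together with $X(t_1)\le\delta_1$, this is the bound for $\Theta$.
\end{proof}

\subsection{Overshoot and its persistence}

\begin{lemma}\label{lem:overshoot}
One can fix $\delta_0$ such that the following holds for all large $\ell$. If $\eta$ and then $\sigma_0$ are small and $\sigma\le\sigma_0$, then
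\[
y(t_1)\ge2\zeta\qquad\text{in }D_{2\ell}\setminus D_\ell .
\]
\end{lemma}

\begin{proof}
For $p\ge0$ let $\varrho(t):=e^{-p(t-t_0)/\sigma}$ and
\[
Y_p:=\varrho(t_1)y(t_1)+\frac{1+p}\sigma\int_{t_0}^{t_1}\varrho(t)y(t)\dt .
\]
Since $y$ is non-negative and non-decreasing in time,
\begin{equation}\label{eq:Yy}
e^{-p\Theta}y(t_1)\le Y_p\le\bigl(1+(1+p)\Theta\bigr)y(t_1).
\end{equation}
By \eqref{eq:v} we have $\sigma\dot v+v\ge-7\eta-s-2Ly$. We multiply by $\varrho/\sigma$ and integrate by parts over $(t_0,t_1)$. The result is
\[
AY_p-v(t_0)\ge-\Theta(7\eta+s)-\frac{2L}{1+p}Y_p .
\]
Lemma \ref{lem:forward} gives $v(t_0)\ge-2\beta\mathbf 1_{D_{R_1}}-C_\Omega\eta$ in $D_{3\ell}$. Hence
\begin{equation}\label{eq:Y}
-\Delta Y_p+\Bigl(k+\frac{2L}{1+p}\Bigr)Y_p\ge-(2+\Theta)\beta\,\mathbf 1_{D_{R_1}}-C_\Omega\eta\qquad\text{in }D_{3\ell}.
\end{equation}

We use \eqref{eq:Y} twice. First let $p=0$. The weak Harnack inequality \cite[Theorem 8.18]{GT} states that a non-negative $Y\in H^1(D_{4R_1})$ with $-\Delta Y+3LY\ge-\theta$, for a constant $\theta\ge0$, satisfies $\|Y\|_{L^1(D_{2R_1})}\le C(\inf_{D_{R_1}}Y+\theta)$. Together with \eqref{eq:Yy} and Lemma \ref{lem:growth}, it gives
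\[
\inf_{D_{R_1}}Y_0\ge c-C\delta_0(1+|\log\delta_0|)-C_\Omega\eta .
\]
We fix $\delta_0$ so small that the second term is at most $c/4$. This choice does not depend on $\ell$ or $\Omega$, and from now on $c$ and $C$ may depend on it. In particular $\Theta\le C$. For small $\eta$ we conclude from \eqref{eq:Yy} that $y(t_1)\ge c$ on $\bar D_{R_1}$.

Now choose $p$ so large that $k+2L/(1+p)\le\mu_1^2$. Then $Y_p\ge c$ on $\partial D_{R_1}$, $Y_p\ge0$ on $\partial D_{3\ell}$, and $-\Delta Y_p+\mu_1^2Y_p\ge-C_\Omega\eta$ between these spheres. Let $\Psi(|x|)$ be the positive decaying radial solution of $-\Delta\Psi+\mu_1^2\Psi=0$ in $|x|>R_1$ with $\Psi(R_1)=1$. The function $\Psi(r)$ is bounded above and below by positive multiples of $r^{(1-d)/2}e^{-\mu_1r}$. The maximum principle and \eqref{eq:Yy} yield
\[
y(t_1,x)\ge c\bigl(\Psi(|x|)-\Psi(3\ell)\bigr)-C_\Omega\eta\qquad\text{for }R_1\le|x|\le3\ell .
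\]
Since $\mu_1<\mu_2$, the first term is at least $3\zeta(x)$ for $\ell\le|x|\le2\ell$ if $\ell$ is large. The claim follows for small $\eta$.
\end{proof}

After the time $t_1$ we do not control the sign of $\dot y$. It is enough to bound the measure of the set on which the overshoot can be undone.

\begin{proof}[Proof of Theorem \ref{thm:dep}]
In view of Lemma \ref{lem:inside}, it remains to prove \eqref{eq:outside}. Let $t_*\in[\frac34T,T]$ and suppose that
\[
\dist_H(z_0+y(t_*),\cZ)\le c_1:=\min(1,|\Omega|^{-1/2}).
\]
Since $\zeta\in L^1(\R^d)\cap L^2(\R^d)$, we then have $\|y(t_*)\|_1+\|y(t_*)\|_H\le C$. Set $\omega:=\int_0^{t_*}|\dot y|\dt$. We test the equation $\lambda+\sigma A\dot y-\Delta y+b(y)=1-s+q$ with $\dot y$ and integrate over $(0,t_*)$. Using $|b(r)|\le L|r|$, we get
\[
(1-7\eta)\|\omega\|_1\le\|y(t_*)\|_1+\frac L2\|y(t_*)\|_H^2\le C .
\]
Let $\xi$ solve the obstacle problem
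\[
\xi\in V,\quad\xi\ge0,\qquad\langle-\Delta\xi-2L\omega+\tfrac12,\,w-\xi\rangle\ge0\quad\forall\,w\in V,\ w\ge0 .
\]
The test function $w=\xi-\min(\xi,\tau)$ with $\tau>0$ gives $\int_\Omega(2L\omega-\frac12)\min(\xi,\tau)\dx\ge0$. Dividing by $\tau$ and letting $\tau\searrow0$, we find
\begin{equation}\label{eq:measure}
|\{\xi>0\}|\le4L\|\omega\|_1\le C_2,
\end{equation}
with $C_2$ independent of $\ell$ and $\Omega$.

On $\{\dot y<0\}$ we have $\lambda=-1$. There, for $t\le t_*$, equation \eqref{eq:v} and $|y|\le\omega$ give
\[
\sigma A\dot y+Ay=F-s+2\ge\tfrac34-2L\omega .
\]
On the other hand, $A(y(t_1)-\xi)\le\frac14+\frac12-2L\omega$ by \eqref{eq:hull} and the definition of $\xi$. Lemma \ref{lem:linear}, applied to $-y$ on $[t_1,t_*]$ with the barrier $\xi-y(t_1)$, shows that
\[
y(t_*)\ge y(t_1)-\xi .
\]
Let $\ell$ be so large that $|D_{2\ell}\setminus D_\ell|\ge C_2+1$. By Lemma \ref{lem:overshoot} and \eqref{eq:measure}, we have $y(t_*)\ge2\zeta$ on a subset of $D_{2\ell}$ of measure at least one. Hence the distance of $z_0+y(t_*)$ from $\cZ$ is at least $c_2:=\min_{\bar D_{2\ell}}\zeta$. This proves \eqref{eq:outside} with $c_*:=\min(c_1,c_2)$.
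\end{proof}

\section{Consequences for optimal control}\label{sec:control}

An optimal control may well be one of the exceptional loads in Theorem \ref{thm:indep}. We therefore consider a problem in which the control is applied with an unknown constant offset, uniformly distributed in an open interval $\cA$. The interval can be arbitrarily short.

Let $\mathcal G\subset H^1(I,H)$ be non-empty, closed, and convex, such that $g+\alpha$ is compatible with $z_0$ for all $g\in\mathcal G$ and $\alpha\in\cA$. Let $j_1\colon L^2(I,V)\to\R$ and $j_2\colon V\to\R$ be continuous and bounded from below, and write $j(z):=j_1(z)+j_2(z(T))$. The averaged version of the problem in \cite{GW} is
\begin{equation}\label{eq:PB}
\min_{g\in\mathcal G}\ J_B(g):=\frac1{|\cA|}\int_\cA j\bigl(\cS_B(g+\alpha)\bigr)\dal+\frac12\|g\|_{H^1(I,H)}^2 .\tag{$P_B$}
\end{equation}
We define $J_0$ and $(P_0)$ by replacing $\cS_B(g+\alpha)$ with the function $z^\alpha$ from Theorem \ref{thm:indep}.

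\begin{theorem}\label{thm:control}
The problems \eqref{eq:PB} and $(P_0)$ have solutions, and the following holds.
\begin{enumerate}
\item Let $k(B_n)\ge\kappa$ and $|B_n|\to0$. Then $\min J_{B_n}\to\min J_0$. Every sequence of solutions of $(P_{B_n})$ has a subsequence that converges in $H^1(I,H)$ to a solution of $(P_0)$.
\item Suppose that $W'$ has a strict local extremum, and let $0\le k<\kappa$. Then there are $\Omega,z_0,\mathcal G,\cA$ and continuously differentiable $j_1,j_2$ such that
\[
\liminf_{\eps\searrow0}\ \min J_{B^k_\eps}>\min J_0 .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Let $g$ range over a bounded subset of $\mathcal G$. By \eqref{eq:apriori} and the Aubin--Lions--Simon lemma \cite[Corollary 4]{Sim}, the pairs $(z,z(T))$ with $z=\cS_B(g+\alpha)$ lie in a compact subset of $L^2(I,V)\times V$ that does not depend on $B$. On this set $j$ is bounded and uniformly continuous with respect to the norm of $L^1(Q)\times L^1(\Omega)$. So for each $\theta>0$ there is $C_\theta$ such that, on this set,
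\[
|j(z)-j(\tilde z)|\le\theta+C_\theta\bigl(\|z-\tilde z\|_{L^1(Q)}+\|z(T)-\tilde z(T)\|_1\bigr).
\]
By \eqref{eq:rate}, $J_{B_n}\to J_0$ uniformly on bounded sets if $k(B_n)\ge\kappa$ and $|B_n|\to0$. By Lemma \ref{lem:apriori} and dominated convergence, the first term of $J_B$ is weakly sequentially continuous for every $B$. Hence the same is true for $J_0$, and the direct method gives existence.

The solutions $g_n$ of $(P_{B_n})$ are bounded, so uniform convergence implies that the optimal values converge and that $(g_n)$ is a minimizing sequence for $J_0$. A subsequence converges weakly to a solution of $(P_0)$. Along it the first term of $J_0$ converges, so the norms converge as well. This proves 1.

For 2, take the data from Theorem \ref{thm:dep} with $k'=\kappa$. Let $\cA:=(-\eta/2,\eta/2)$, $\mathcal G:=\{g\in H^1(I,H)\mid\|g-g_0\|_{L^\infty(Q)}\le\eta/2\}$, $j_1:=0$, and $j_2:=\dist_H(\cdot,\cZ)^2$. By \eqref{eq:inside} the first term of $J_0$ vanishes on $\mathcal G$. By \eqref{eq:outside} the first term of $J_{B^k_\eps}$ is at least $c_*^2$ on $\mathcal G$ for small $\eps$.
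\end{proof}

\section{Conclusion and outlook}

We identified $\nu/\sigma=\sup W''$ as the threshold above which the vanishing viscosity limit of \eqref{eq:state} does not depend on the viscosity, up to countably many shifts of the load. If $W'$ has a strict local extremum, each ratio below the threshold behaves differently from every other ratio for suitable data on large domains. In that case, using the Kelvin--Voigt regularization instead of the local one can change the limiting value of an optimal control problem.

Some questions remain open. Below the threshold we have separated the solutions, but we have not shown that they converge without passing to subsequences. We also do not know whether the threshold is sharp on every fixed domain on which the energy is non-convex. Finally, the proof of Theorem \ref{thm:indep} relies on the state being scalar.

\end{document}
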